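# Collective Influence Maximization with Gaussian-Correlated or Occasionally Shared Thresholds: Approximation Limits under Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In collective influence maximization (CWIM), the owner of $n$ competing products seeds each of them so as to maximize the total weight of the adoptions. Tsaras et al. introduced the problem for products that spread independently, where a constant approximation ratio is possible, and left dependent awareness open. We study a purely statistical dependence in the linear threshold version of their model. Each product spreads exactly as before and no product acts on another, but the thresholds of one user for different products are correlated.

For Gaussian correlation $\rho\in(0,1)$, the best polynomial-time ratio is $n^{-\kappa\pm o(1)}$, where
$$\kappa=\frac{1-\sqrt{1-\rho}}{1+\sqrt{1-\rho}}.$$
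If instead each user has, with probability $\varepsilon\in(0,1)$, one threshold for all products, the best ratio lies between $\Omega(n^{-\varepsilon})$ and $n^{-\varepsilon/14}$. On acyclic graphs of depth $d$, it lies between $0.39(1-\varepsilon)^d$ and $(1+o(1))(1-\varepsilon)^d$.

The negative results hold for fixed $\rho,\varepsilon,d$ and large $n$, and they assume the Small-Set Expansion Hypothesis and NP $\ne$ RP. The positive results are unconditional and are attained by an algorithm that ignores the dependence.

## 1 INTRODUCTION

Given a social graph, $n$ competing products and a seed budget for each, CWIM asks for seed sets that maximize the total similarity between users and the products they adopt. Tsaras, Trimponias, Ntaflos and Papadias [23] proposed the problem together with the *Awareness-to-Influence* (AtI) model. Awareness of each product spreads separately, and every user then adopts the most similar product that reached it. The objective is monotone and submodular, which underlies the analysis of their algorithm GCW. They attribute these properties to the independence of the awareness processes and suggest dependent processes as future work.

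In the linear threshold version of AtI, independence means that a user draws a fresh threshold for every product. Yet a person who readily notices one laptop model is likely to notice the others as well. Modeling this seems harmless, because the spread of each single product keeps its distribution and remains submodular.

We show that the change can cost a factor polynomial in $n$, however weak the dependence is. All our hardness results assume the Small-Set Expansion Hypothesis (SSEH) and sufficiently many products. They hold even if all weights are 1 and all budgets are equal. The contributions are the following:

- For thresholds with Gaussian correlation $\rho\in(0,1)$, we determine the exponent of the best ratio. The ratio $n^{-\kappa-o(1)}$ is achievable, and $n^{-\kappa+\eta}$ is hard for every fixed $\eta>0$. For instance, $\rho=3/4$ gives $\kappa=1/3$.
- If each user has a single threshold with probability $\varepsilon$, and otherwise follows the original model, we show that $\Omega(n^{-\varepsilon})$ is achievable and $n^{-\varepsilon/14}$ is hard. The proof builds a network that amplifies dependence while preserving the awareness probability of every product.
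- For the same model, we determine the rate of this amplification. On acyclic graphs of fixed depth $d$, the best ratio is $(1-\varepsilon)^d$ up to a factor below 2.6.
- Without any complexity assumption, we give instances with Gaussian correlation on which GCW obtains only an $n^{-\kappa+o(1)}$ fraction of the optimum.

Section 2 covers background and earlier work. Section 3 defines the model and proves the approximation guarantees. Section 4 develops the reduction, Section 5 derives the lower bounds, and Section 6 concludes.

## 2 BACKGROUND AND RELATED WORK

Section 2.1 recalls CWIM, Section 2.2 discusses dependent diffusion, and Section 2.3 states two results that we use as tools.

### 2.1 Collective Influence Maximization Background

Let $G=(V,E)$ be a directed graph with edge probabilities $p(v,v_i)$ that sum to 1 at every node with incoming edges. Product $c_j$, $1\le j\le n$, has a budget $k_j$ and a seed set $S_j$ of that size. User $v_i$ has weight $w_{i,j}\in[0,1]$ and threshold $\theta_{i,j}$ for $c_j$.

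The *signal* of $c_j$ at $v_i$ is the sum of $p(v,v_i)w_{i,j}$ over the $c_j$-aware in-neighbors $v$. A user becomes $c_j$-aware if it belongs to $S_j$, or when its signal reaches $\theta_{i,j}$. At the end, each user contributes its largest weight among the products it is aware of. The *welfare* of $\mathbb S=(S_1,\dots,S_n)$ is the expected sum of the contributions.

In [23], all thresholds are independent and uniform in $[0,1]$. We write $\sigma_0$ for the welfare in this case. It has an equivalent *live edge* description [12, 23]. Independently for each product, each user keeps at most one incoming edge, choosing $(v,v_i)$ with probability $p(v,v_i)w_{i,j}$, and awareness follows the kept edges.

GCW lets the products choose in turn. Product $c_j$ maximizes its weighted spread after scaling $w_{i,j}$ by the probability that $v_i$ is unaware of all earlier products of at least that weight. This probability is computed as a product of marginals. The guarantee of GCW is $0.387$ times the optimum, minus an instance-dependent term.

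A better guarantee follows from general results. The function $\sigma_0$ is monotone and submodular on (user, product) pairs, and the budgets form a partition matroid. Continuous greedy [7] with Monte Carlo evaluation therefore achieves every fixed ratio below $1-1/e$ in expectation.

### 2.2 Related Work on Dependent Diffusion

Strong hardness results are known when products interfere with each other. Borodin et al. [6], whose OR model is a precursor of AtI, prove polynomial inapproximability for a competitive threshold model. Banerjee et al. [3] exclude constant ratios in a utility-driven competitive model. For one product, Li et al. [16] and Schoenebeck and Tao [22] use deep networks to amplify small violations of submodularity. These mechanisms are unavailable here, since each cascade is an ordinary linear threshold process. Our setting also differs from multiplex diffusion [14], where activation in one layer carries over to the others.

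Chen et al. [8] study adversarial correlation among the edges of one cascade. Becker et al. [4] balance campaigns whose live edges are independent or identical. Agrawal et al. [1] study the general cost of ignoring correlations.

With a single threshold at every user and a graph of depth one, CWIM is essentially the catalog segmentation problem of Kleinberg et al. [13]. Feige [11] and Saket [21] proved conditional constant-factor hardness for two catalogs. Our subject is the range strictly between independence and this extreme, for which we know of no earlier tight bounds.

### 2.3 Gaussian Stability and Small-Set Expansion

We denote the standard normal distribution function by $\Phi$.

**Fact 1** (Borell [5]). *Let $(X_i,Z_i)$, $1\le i\le m$, be independent pairs of jointly Gaussian standard normals with correlation $r\in[0,1)$. If $\Pr[X\in A]=\Phi(a)$ and $\Pr[Z\in B]=\Phi(b)$, then*
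$$\Pr[X\in A,\ Z\in B]\le\Pr[X_1\le a,\ Z_1\le b].$$

SSEH [19] states that for every $\eta>0$ there is $\delta>0$ for which the following is NP-hard. Given a regular graph, decide whether some set containing a $\delta$ fraction of the nodes has edge expansion at most $\eta$, or all such sets have expansion at least $1-\eta$. We call a task *SSE-hard* if, under SSEH, a polynomial algorithm for it implies P = NP, or NP = RP when the algorithm is randomized.

On $[N]=\{1,\dots,N\}$, let $\mu(S)=|S|/N$ and $\langle f,g\rangle=\frac1N\sum_i f(i)g(i)$.

**Fact 2** (Raghavendra, Steurer and Tulsiani [20]). *For every sufficiently small $\zeta>0$, every integer $n\ge2$ and every $\gamma>0$, it is SSE-hard to distinguish two cases for a symmetric stochastic matrix $A$ on $[N]$, where $n$ divides $N$:*

- *Yes: $[N]$ has a partition into $n$ equal sets with $\langle 1_{S_j},A1_{S_j}\rangle\ge(1-2\zeta)/n$ for all $j$.*
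- *No: every $S$ satisfies $\langle 1_S,A1_S\rangle\le\mu(S)^{1+a}+\gamma$, where $a=\zeta/(4-\zeta)$.*

This is Theorem 3.5 of [20], in the regular form given in [2, Section 2.4]. We have replaced the Gaussian stability at correlation $r=1-\zeta/2$ by its standard upper bound $\mu(S)^{2/(1+r)}$ [17].

## 3 PROBLEM AND MODEL DEFINITION

We keep the input, the diffusion and the adoption rule of Section 2.1, and change only the joint distribution of each user's thresholds. The owner knows this distribution but not its outcome. An algorithm has *ratio* $\alpha$ if its expected welfare is at least $\alpha$ times the optimum on every instance. Table 1 collects the main symbols.

**Table 1: Symbols**

| Symbol | Meaning |
|---|---|
| $n$ | Number of products |
| $Z_i$ | Type of user $v_i$ |
| $F_z$ | Distribution function of a threshold, given type $z$ |
| $\sigma$, $\sigma_0$ | Welfare with correlated and with independent thresholds |
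| $\bar\sigma$ | Union bound on the welfare |
| $R(\lambda)$ | Retention function (Definition 1) |
| $d$ | Depth, i.e., the number of edges on a longest path of an acyclic graph |

### 3.1 Correlated-Threshold Model

Under a *threshold law*, the users draw independent, identically distributed types $Z_i$. Given the types, all thresholds are independent, and $\theta_{i,j}$ has distribution function $F_{Z_i}$. We require $\mathbb E[F_{Z_i}(y)]=y$ for $y\in[0,1]$. The thresholds of any one product are thus independent and uniform, as in [23]. We consider two laws.

**Gaussian law.** For $0<\rho<1$, let
$$\theta_{i,j}=\Phi\big(\sqrt\rho\,Z_i+\sqrt{1-\rho}\,\xi_{i,j}\big),$$
where all $Z_i$ and $\xi_{i,j}$ are independent standard normals. This is the usual one-factor model for correlated threshold events [24].

**Sharing law.** For $0<\varepsilon<1$, a user is *sharing* with probability $\varepsilon$. A sharing user draws one uniform threshold, which is its type, and uses it for all products. Any other user has type $\bot$ and independent uniform thresholds. A user's entire threshold vector is therefore within total variation distance $\varepsilon$ of the original model, for every $n$.

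### 3.2 Properties

Correlating *live edges* across products is harmless. Once these edges are fixed, a user contributes the largest weight among the (seed, product) pairs that reach it, which is a submodular function. Correlating thresholds has a different effect.

**Proposition 1.** *Let $n\ge2$. If a threshold law makes $\sigma$ submodular on all graphs, then its thresholds are independent.*

*Proof.* Take $M$ sources and $H$ targets, unit weights, and an edge of probability $1/M$ from each source to each target. Let $c_1$ seed $xM$ sources and $c_2$ seed $yM$ sources. Each target is influenced with probability
$$f(x)=x+y-\mathbb E[F_Z(x)F_Z(y)],$$
and the sources contribute at most $M$ in total.

If $\sigma$ is submodular for all $H$, then $f$ has nonincreasing increments on the multiples of $1/M$. Hence $f(y)\ge(1-y)f(0)+yf(1)=2y-y^2$, which means $\mathbb E[F_Z(y)^2]\le y^2$. Since $F_Z(y)$ has mean $y$, it equals $y$ almost surely. This holds for every rational $y$, so the thresholds are independent. □

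Let $E_{i,j}$ be the event that $v_i$ becomes $c_j$-aware. Then
$$\sigma(\mathbb S)=\sum_i\int_0^1\Pr\Big[\bigcup_{j:\,w_{i,j}>x}E_{i,j}\Big]dx.\tag{1}$$
Define $\bar\sigma$ by replacing the probability of each union with $\min(1,\sum_j\Pr[E_{i,j}])$, summed over the same products. This quantity does not depend on the law.

For numbers $p_j\in[0,1]$ we have
$$1-\prod_j(1-p_j)\ge(1-1/e)\min\Big(1,\sum_jp_j\Big).\tag{2}$$
Together with the union bound, this gives
$$\sigma\le\bar\sigma,\qquad(1-1/e)\bar\sigma\le\sigma_0\le\bar\sigma.\tag{3}$$

Welfare is lost when awareness occurs mostly under rare configurations of types, because many products may then reach a user together. The next definition limits this effect.

**Definition 1.** *(Retention) For a finite set $U$ of users, let $Z$ be their types and $\theta$ their thresholds for one product. For $A\subseteq[0,1]^U$, let $g_A=\Pr[\theta\in A\mid Z]$. A nondecreasing function $R$ on $(0,1/2]$ is a retention function if*
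$$\mathbb E[\min(\lambda,g_A)]\ge\lambda R(\lambda)$$
*for every $U$ and every $A$ of measure $\lambda$.*

**Lemma 1.** *If $R\ge0$ is a retention function, then $\sigma(\mathbb S)\ge\frac1{10}R\big(\frac1{2n}\big)\bar\sigma(\mathbb S)$ for every instance and every $\mathbb S$.*

*Proof.* First let $A$ have measure $\pi$, with $0<\pi\le\lambda\le1/2$. Take $m=\lceil2\lambda/\pi\rceil\le3\lambda/\pi$ independent copies of the user set. The event that some copy lies in $A$ has probability at least $1-e^{-2\lambda}\ge\lambda$, so it contains an event $A'$ of probability exactly $\lambda$. The variable $g_{A'}$ is at most the sum of $m$ copies of $g_A$. Since $\min(\lambda,\cdot)$ is subadditive,
$$\mathbb E[\min(\lambda,g_A)]\ge\lambda R(\lambda)/m\ge\pi R(\lambda)/3.\tag{4}$$

Now fix one union in (1). The event $E_{i,j}$ depends only on the thresholds for $c_j$. Choose subevents $A_j\subseteq E_{i,j}$ with the same property, whose probabilities $\pi_j$ sum to $\frac12\min(1,\sum_j\Pr[E_{i,j}])$. Let $\lambda_j=\max(\pi_j,\frac1{2n})$. Then $\lambda_j\le1/2$ and $\sum_j\lambda_j\le1$.

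Given the types, the events $A_j$ are independent. By (2) and (4),
$$\begin{aligned}\Pr\Big[\bigcup_jA_j\Big]&\ge(1-\tfrac1e)\,\mathbb E\Big[\min\Big(1,\sum_jg_{A_j}\Big)\Big]\\&\ge(1-\tfrac1e)\sum_j\mathbb E[\min(\lambda_j,g_{A_j})]\ \ge\ \frac{1-1/e}{3}\,R\big(\tfrac1{2n}\big)\sum_j\pi_j.\end{aligned}$$
Substituting into (1) proves the lemma, as $(1-1/e)/6>1/10$. □

For the Gaussian law, define
$$R_G(\lambda)=\Phi\big(\sqrt\kappa\,\Phi^{-1}(\lambda)\big),\qquad\kappa=\frac{1-\sqrt{1-\rho}}{1+\sqrt{1-\rho}}.$$
Since $\ln\Phi(-x)\sim-x^2/2$, we have $R_G(\lambda)=\lambda^{\kappa+o(1)}$ as $\lambda\to0$.

**Lemma 2.** *(Gaussian retention) Under the Gaussian law, $R_G$ is a retention function. Moreover, for $0<\lambda<1$,*
$$\lambda R_G(\lambda)\le\mathbb E[\min(\lambda,F_{Z_1}(\lambda))]\le2\lambda R_G(\lambda).\tag{5}$$

*Proof.* Put $r=\sqrt\rho$, $s=\sqrt{1-\rho}$, $q=\sqrt\kappa$ and $u=\Phi^{-1}(\lambda)$. Then $q=(1-s)/r$ and $r-q=sq$. Let $X=rZ_1+s\xi_{1,1}$.

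We have $F_z(\lambda)=\Phi((u-rz)/s)$, which is at least $\lambda$ exactly when $z\le qu$. Therefore,
$$\mathbb E[\min(\lambda,F_{Z_1}(\lambda))]=\lambda\Phi(qu)+\Pr[X\le u,\ Z_1>qu].$$
The variable $Y=(Z_1-rX)/s$ is standard normal and independent of $X$. On the last event, $Y>(q-r)u/s=-qu$. That event thus has probability at most $\lambda\Phi(qu)$, which proves (5).

Next let $A$ have measure $\lambda$, and let $B$ be the set of type vectors with $g_A>\lambda$. Write $\Pr[Z\in B]=\Phi(b)$. Applying Fact 1 to the variables $\Phi^{-1}(\theta_i)$ and $Z_i$ gives
$$\begin{aligned}\mathbb E[(g_A-\lambda)^+]&=\Pr[\theta\in A,\ Z\in B]-\lambda\Phi(b)\\&\le\Pr[X\le u,\ Z_1\le b]-\lambda\Phi(b)\ \le\ \mathbb E[(F_{Z_1}(\lambda)-\lambda)^+].\end{aligned}$$
Both $g_A$ and $F_{Z_1}(\lambda)$ have mean $\lambda$, and $\min(\lambda,x)=x-(x-\lambda)^+$. The lower bound in (5) therefore holds for $g_A$ as well. □

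**Lemma 3.** *(Sharing retention) Under the sharing law, $R_S(\lambda)=\frac23\lambda^\varepsilon$ is a retention function.*

*Proof.* Let $A$ have measure $\lambda$, let $\Theta$ be uniform on $A$, and put $f=g_A/\lambda$, so that $\mathbb E[f]=1$. Given the set $I$ of sharing users, $f$ is the density of $\Theta_I$ evaluated at their thresholds. Hence $\mathbb E[f\ln f\mid I]=-h(\Theta_I)$, where $h$ is differential entropy.

As in Shearer's lemma [9], the chain rule gives
$$h(\Theta_I)\ge\sum_{i\in I}h(\Theta_i\mid\Theta_1,\dots,\Theta_{i-1}).$$
Each user belongs to $I$ with probability $\varepsilon$, and $h(\Theta)=\ln\lambda$. Thus $\mathbb E[f\ln f]\le\varepsilon\ln(1/\lambda)$. Because $x\ln x\ge-1/e$,
$$\mathbb E[f\ln\max(1,f)]\le\varepsilon\ln(1/\lambda)+1/e.$$
Jensen's inequality for the probability measure with density $f$ now yields
$$\mathbb E[\min(1,f)]=\mathbb E\big[f\,e^{-\ln\max(1,f)}\big]\ge e^{-1/e}\lambda^\varepsilon\ge\tfrac23\lambda^\varepsilon.\qquad\square$$

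### 3.3 Baseline Algorithm

The baseline IND ignores the dependence. It runs continuous greedy on $\sigma_0$, with enough accuracy for ratio $0.62$ in that objective.

**Theorem 1.** *The randomized polynomial-time algorithm IND has ratio at least:*

1. *$0.039\,R_G(\frac1{2n})=n^{-\kappa-o(1)}$ under the Gaussian law;*
2. *$0.013\,n^{-\varepsilon}$ under the sharing law;*
3. *$0.39\,(1-\varepsilon)^d$ under the sharing law, on acyclic graphs of depth at most $d$.*

*Proof.* Let $\mathbb S$ be the output and let $\mathbb O$ maximize $\sigma$. By (3),
$$\mathbb E[\sigma_0(\mathbb S)]\ge0.62\,\sigma_0(\mathbb O)\ge0.62(1-1/e)\,\sigma(\mathbb O)\ge0.39\,\sigma(\mathbb O).$$
Parts 1 and 2 follow from Lemmas 1–3 and $\bar\sigma\ge\sigma_0$.

For part 3, condition on the set $I$ of sharing users and delete all edges entering $I$. This can only reduce awareness. The thresholds that still matter are independent, so the live edge description applies. We may generate the resulting process by sampling live edges in the original graph, independently of $I$, and then deleting those that enter $I$.

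Before the deletion, every influenced user has a live path of at most $d$ edges from a seed of its adopted product. This path survives with probability at least $(1-\varepsilon)^d$. Hence $\sigma\ge(1-\varepsilon)^d\sigma_0$. □

GCW suffers the Gaussian loss on a simple instance. Take $n\ge2$ products with unit weights and budgets, a hub, nodes $s_1,\dots,s_n$, and $n$ groups of six users. Each user in group $i$ has an edge of probability $1/n$ from the hub and one of probability $1/2$ from $s_i$. A private source supplies its remaining incoming probability.

Suppose the first $j-1$ products chose the hub. Then $c_j$ sees scaled weight $x=(1-1/n)^{j-1}>1/3$ at every group member. The hub offers at least $6x$, a node $s_i$ offers $1+3x$, and every other node offers at most 2. With exact best responses, all products therefore choose the hub.

By (5), a group member is then influenced with probability at most $\mathbb E[\min(1,nF_Z(1/n))]\le2R_G(1/n)$. Thus GCW obtains at most $1+12nR_G(1/n)$, whereas seeding $s_j$ for $c_j$ yields $4n$. The ratio is at most $n^{-\kappa+o(1)}$.

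An algorithm that accounts for the correlation easily solves this example. We next show that, under SSEH, no polynomial algorithm avoids the loss in general.

## 4 HARDNESS FRAMEWORK

In the example, good seeds send each user one strong signal, whereas bad seeds send it many weak signals. Section 4.1 shows that it is hard to decide whether strong signals are available. Section 4.2 converts this question into a CWIM instance.

### 4.1 Gap Problem for Signals

For a symmetric stochastic matrix $P$ on $[N]$, let $P(i,S)=\sum_{s\in S}P(i,s)$. Given $n$ and $\tau,\delta\in(0,1)$, call a set $S$ *flat* if $P(i,S)>\tau$ for at most $\delta N/n$ rows $i$.

**Definition 2.** *The problem $\mathrm{Flat}(n,\chi,\tau,\delta)$ is to distinguish two cases:*

- *Yes: $[N]$ has a partition into $n$ equal sets with $\frac1N\sum_j\sum_{i\in S_j}P(i,S_j)\ge\chi$.*
- *No: every set of at most $N/n$ elements is flat.*

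The exact Gaussian exponent requires $\tau$ to be close to the average signal $1/n$. We achieve this by taking a fixed power of the matrix in Fact 2. Random walks were used to amplify expansion gaps in [18], and our analysis follows the method of Nash inequalities [10].

**Lemma 4.**

1. *For all $\chi,\tau,\delta\in(0,1)$ and all large $n$, $\mathrm{Flat}(n,\chi,\tau,\delta)$ is SSE-hard.*
2. *For every $\eta\in(0,1)$ there is $\chi>0$ such that, for all large $n$, $\mathrm{Flat}(n,\chi,n^{\eta-1},1/n)$ is SSE-hard.*

*Proof.* We use Fact 2 with $\gamma=n^{-4}$. Subsets of flat sets are flat, so in the No case it suffices to prove flatness for sets of measure $1/n$.

*Part 1.* Choose a small $\zeta\le(1-\chi)/2$ and let $P=A$. The Yes case is immediate. In the No case, let $T=\{i:P(i,S)>\tau\}$. Markov's inequality gives $\mu(T)\le1/(\tau n)$. Applying Fact 2 to $S\cup T$,
$$\tau\mu(T)\le\langle1_T,A1_S\rangle\le\big(2/(\tau n)\big)^{1+a}+\gamma=o(1/n).$$
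Thus $S$ is flat for large $n$.

*Part 2.* Fix a small $\zeta$ and put $b=(1+a)/(2+a)\in(1/2,1)$. Consider the No case. For any sets with $\mu(T)\le\mu(S)$,
$$\langle1_T,A1_S\rangle\le\min\{\mu(T),(2\mu(S))^{1+a}\}+\gamma\le2(\mu(S)\mu(T))^b+\gamma.\tag{6}$$
The second step uses $\min(x,y)\le x^by^{1-b}$ and $(1+a)(1-b)=b$. By symmetry, the final bound holds for all pairs of sets.

Let $f:[N]\to[0,1]$ have mean $m\ge n^{-2}$ and satisfy $\langle f,f\rangle\le Qm^2$, where $Q\ge1$. Then $\mu(f>x)\le\min(m/x,\ Qm^2/x^2)$. Splitting the integral at $x=Qm$ gives
$$\int_0^\infty\mu(f>x)^b\,dx\le DmQ^{1-b},\qquad D=\frac1{1-b}+\frac1{2b-1}.$$
The same bound holds for $Af$, which has the same mean and no larger norm. Integrating (6) over the level sets of $Af$ and $f$, and using $\gamma\le m^2$, we obtain
$$\langle Af,Af\rangle=\int_0^1\!\!\int_0^1\langle1_{Af>x},A1_{f>y}\rangle\,dx\,dy\le(2D^2+1)\,Q^{2-2b}m^2.\tag{7}$$

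Let $D_0=(2D^2+1)^{1/(2b-1)}$, and choose $t$ with $(2-2b)^t\le\eta/3$. Neither constant depends on $n$. Iterating (7) from $f=1_S$ and $Q=1/\mu(S)$ shows that
$$\|A^t1_S\|^2\le D_0\,\mu(S)^{2-\eta/3}\quad\text{whenever }\mu(S)\ge n^{-2}.\tag{8}$$

Set $P=A^{2t}$. Let $\mu(S)=1/n$ and $T=\{i:P(i,S)>n^{\eta-1}\}$. If $\mu(T)\ge n^{-2}$, then Cauchy–Schwarz and (8) give
$$n^\eta\mu(S)\mu(T)\le\langle A^t1_T,A^t1_S\rangle\le D_0(\mu(S)\mu(T))^{1-\eta/6}\le D_0\,n^{\eta/2}\mu(S)\mu(T).$$
This is impossible for large $n$, so $S$ is flat.

In the Yes case, expand $1_{S_j}$ in an eigenbasis of $A$ and apply Jensen's inequality to $x^{2t}$. This gives $\langle1_{S_j},P1_{S_j}\rangle\ge(1-2\zeta)^{2t}/n$. We may therefore take $\chi=(1-2\zeta)^{2t}$. □

### 4.2 Reduction to CWIM

A *funnel* consists of layers of $M_1,\dots,M_d$ users, where $M_d=1$. For $t\ge2$, every user of layer $t-1$ has an edge of probability $1/M_{t-1}$ to every user of layer $t$. All weights are 1.

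Suppose that every user in layer 1 receives signal $x_j$ for product $c_j$. We call $x_1,\dots,x_n$ the *input signals*. Since thresholds are uniform, the expected aware fraction is preserved from layer to layer, and the last user becomes $c_j$-aware with probability exactly $x_j$. Let $\Pi(x_1,\dots,x_n)$ be the probability that it becomes aware of at least one product.

**Lemma 5.** *Fix $n$, a threshold law and a funnel with $d$ layers. Let $\varphi$ be nonnegative, nondecreasing and concave, and suppose that*
$$\Pi(x_1,\dots,x_n)\le\varphi\Big(\sum_jx_j\Big)\quad\text{whenever }\max_jx_j\le\tau.$$
*If $\mathrm{Flat}(n,\chi,\tau,\delta)$ is SSE-hard, then so is achieving any fixed ratio*
$$\alpha>\frac{\varphi(1)+\delta+3/n}{\chi}$$
*for CWIM on acyclic graphs of depth $d$ with unit weights and equal budgets.*

*Proof.* Given $P$, create a source for each element of $[N]$, and create $n$ copies of the funnel for each row $i$. In each copy, replace the last user by $H=n\sum_tM_t$ users with the same incoming edges, called *outputs*. Connect source $s$ with probability $P(i,s)$ to every first-layer user in the copies for row $i$. All budgets are $N/n$. Let $W=nNH$ be the number of outputs.

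In the Yes case, seed $S_j$ for $c_j$. An output of a row $i\in S_j$ is influenced with probability at least $P(i,S_j)$. The optimum is therefore at least $\chi W$.

Now consider any feasible solution in which every product seeds a flat set of sources. We bound its welfare in four parts.

- The sources and the other non-output users number at most $2W/n$.
- At most $N$ funnels contain a seed. They have at most $W/n$ outputs.
- At most $\delta N$ rows receive some input signal above $\tau$. They have at most $\delta W$ outputs.
- Any remaining output of row $i$ is influenced with probability at most $\varphi(Y_i)$, where $Y_i$ is the sum of the input signals of that row.

The columns of $P$ sum to 1 and there are $N$ seeds in total, so the average of $Y_i$ over all rows is at most 1. By concavity, the last part contributes at most $\varphi(1)W$. The welfare is thus at most $(\varphi(1)+\delta+3/n)W<\alpha\chi W$.

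Run an algorithm of ratio $\alpha$, and answer Yes exactly when some product seeds a set of sources that is not flat. This test takes polynomial time and never errs in the No case. In the Yes case, a deterministic algorithm must pass it. A randomized algorithm passes with probability bounded below by a positive constant, because the welfare never exceeds $2W$. □

## 5 LOWER BOUNDS

It remains to find funnels that respond poorly to many weak signals. One user suffices for the Gaussian law, whereas the sharing law requires amplification.

### 5.1 Gaussian Thresholds

**Theorem 2.** *Fix $\rho,\eta\in(0,1)$. For every sufficiently large $n$, achieving ratio $n^{-\kappa+\eta}$ under the Gaussian law is SSE-hard. This holds even on graphs of depth one with unit weights and equal budgets.*

*Proof.* Use the funnel with a single user, and let $\tau=n^{\eta/3-1}$. Suppose that all input signals are at most $\tau$. Condition on the user's type and apply the union bound. Since $n\tau\ge1$, inequality (5) gives
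$$\Pi\le\mathbb E[\min(1,nF_Z(\tau))]\le n\,\mathbb E[\min(\tau,F_Z(\tau))]\le2n\tau R_G(\tau)\le n^{-\kappa+2\eta/3+o(1)}.$$
Apply Lemma 4(2) with parameter $\eta/3$, and Lemma 5 with the constant function $\varphi=2n\tau R_G(\tau)$. Since $\chi$ is independent of $n$ and $\kappa<1$, we have $(\varphi(1)+4/n)/\chi<n^{-\kappa+\eta}$ for large $n$. □

Theorems 1 and 2 determine the exponent. In particular, under SSEH, knowing $\rho$ improves the worst-case guarantee of IND by at most a factor $n^{o(1)}$.

### 5.2 Shared Thresholds

We use a funnel with widths $M_t=K^{d-t}$, for an integer $K\ge4$, and put $M_0=K^d$. Call a user of layer $t$ a *trigger* if it is sharing and its threshold is at most $1/M_{t-1}$. Let $B_t$ indicate that layer $t$ contains a trigger, and let $B=\sum_tB_t$. These variables do not depend on the product. They are independent across layers, and
$$\Pr[B_t=1]\le\varepsilon M_t/M_{t-1}=\varepsilon/K.\tag{9}$$

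The idea is that a product with a weak input typically occupies very few users in each layer that it reaches. If it gets through, it does so via a trigger in roughly an $\varepsilon$ fraction of the layers, far more often than (9) suggests. All products therefore rely on the same rare event.

We capture this by penalizing each layer that contains a trigger with a factor $z$, where $0^0=1$. Penalizing favorable environments in this way is a technique from the study of directed polymers [15].

**Lemma 6.** *Assume the sharing law, and let $0\le z\le1$. If the input signal of a product is $x\le K^{-d}$, and $y_d$ indicates that the last user becomes aware of it, then*
$$\mathbb E[y_d\,z^B]\le x\beta^d,\qquad\text{where }\beta=1-\varepsilon\big(1-z-1/\sqrt K\big).$$

*Proof.* Let $y_t$ be the aware fraction of layer $t$, with $y_0=x$. Let $\ell_t=\max(1,M_ty_t)$. Each $\ell_t$ is a positive integer, and $\ell_0=\ell_d=1$. Define the potential
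$$\psi_t=y_t\big(1+\varepsilon\sqrt K\,(\ell_t-1)\big),$$
so that $\psi_0=x$ and $\psi_d=y_d$. It suffices to prove $\mathbb E[\psi_tz^{B_t}]\le\beta\psi_{t-1}$ conditionally on the layers before $t$.

Write $y=y_{t-1}$ and $\ell=\ell_{t-1}$, and note that $y\le\ell/M_{t-1}$. A user of layer $t$ is aware with probability $y$. It is both aware and a trigger with probability $\varepsilon\min(y,1/M_{t-1})\ge\varepsilon y/\ell$, and in that case $B_t=1$. Averaging over the layer,
$$\mathbb E[y_tz^{B_t}]\le y\big(1-(1-z)\varepsilon/\ell\big).\tag{10}$$
The number of aware users in layer $t$ is binomial, so
$$\mathbb E[y_t(\ell_t-1)]=(M_t-1)y^2\le y\ell/K.\tag{11}$$

Every positive integer satisfies $1/\ell\ge1-(\ell-1)/2$. Combining this with (10), (11) and $z^{B_t}\le1$,
$$\begin{aligned}\mathbb E[\psi_tz^{B_t}]&\le y\Big(1-\frac{(1-z)\varepsilon}{\ell}+\frac{\varepsilon\ell}{\sqrt K}\Big)\\&\le y\Big(\beta+(\ell-1)\Big(\frac\varepsilon2+\frac\varepsilon{\sqrt K}\Big)\Big)\ \le\ y\big(\beta+\varepsilon(\ell-1)\big).\end{aligned}$$
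Finally, $\beta\sqrt K\ge(1-\varepsilon)\sqrt K+\varepsilon\ge1$. The last expression is therefore at most $\beta\psi_{t-1}$. □

Let $L$ be the number of products that reach the last user, and let $Y$ be the sum of the input signals. If each input signal is at most $K^{-d}$, summing Lemma 6 over the products gives
$$\mathbb E[Lz^B]\le Y\beta^d.\tag{12}$$

**Theorem 3.** *Fix $\varepsilon\in(0,1)$. For every sufficiently large $n$, achieving ratio $n^{-\varepsilon/14}$ under the sharing law is SSE-hard. This holds even on acyclic graphs of depth $O(\log n)$ with unit weights and equal budgets.*

*Proof.* Take $K=100$ and $z=1/10$, so that $\beta=1-0.8\varepsilon$. By (9), $\mathbb E[z^{-B}]\le(1+0.09\varepsilon)^d$. For input signals at most $K^{-d}$, Cauchy–Schwarz and (12) yield
$$\Pi=\Pr[L\ge1]\le\mathbb E[\sqrt L]\le\sqrt{\mathbb E[Lz^B]\;\mathbb E[z^{-B}]}\le\sqrt Y\,e^{-0.355\,\varepsilon d}.$$

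Let $\varphi(Y)$ be the last expression. Choose $\tau=n^{-0.95}$ and $d=\lfloor0.95\log_{100}n\rfloor$. Then $\tau\le K^{-d}$ and $\varphi(1)\le2n^{-0.073\varepsilon}$. Apply Lemma 4(2) with $\eta=0.05$, and then Lemma 5. Since $0.073>1/14$, we have $(\varphi(1)+4/n)/\chi<n^{-\varepsilon/14}$ for large $n$. □

By Theorem 1(3), logarithmic depth is necessary for a polynomial loss. The next theorem shows that the dependence on depth in that guarantee is optimal.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$, $d\ge1$ and $\alpha>(1-\varepsilon)^d$. For every sufficiently large $n$, achieving ratio $\alpha$ under the sharing law is SSE-hard on acyclic graphs of depth $d$, even with unit weights and equal budgets.*

*Proof.* Let $\tau=K^{-d}$ and use (12) with $z=0$. Together with (9), this gives
$$\Pi\le\Pr[B\ge1]+\mathbb E[L\cdot1_{B=0}]\le\frac{d\varepsilon}K+Y\Big(1-\varepsilon+\frac\varepsilon{\sqrt K}\Big)^d$$
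whenever all input signals are at most $\tau$.

Let $\varphi(Y)$ be the last expression. As $K$ grows, $\varphi(1)$ tends to $(1-\varepsilon)^d$. Choose $K$ large, $\delta$ small and $\chi$ close to 1, so that $(\varphi(1)+\delta)/\chi<\alpha$. Lemma 4(1) and Lemma 5 then give the claim for large $n$. □

## 6 CONCLUSION

We examined how far the guarantees of AtI extend to dependent awareness. Under SSEH and NP $\ne$ RP, the linear threshold version loses its constant approximation ratio at every positive Gaussian correlation and at every positive sharing probability. For the Gaussian law we found the exact exponent. For the sharing law we found the exponent within a factor of 14, and the dependence on depth within a constant factor. In each case the positive result comes from optimizing the independent model of [23].

The hardness results are worst-case and asymptotic. Their constants are large, so they do not predict behavior for a few dozen products. It remains open to find the exact exponent for the sharing law, to replace SSEH by P $\ne$ NP, and to decide whether some dependent laws, such as those with bounded conditional densities, admit a constant ratio on all graphs.
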